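# Uniformly Improving on Two-stage Least Squares with Fixed Effects under Nonnegative Intracluster Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

With heterogeneous clusters, two-stage least squares with fixed effects (2SFE) estimates a weighted average of local average treatment effects. Canonical two-stage least squares (2SLS) can be more precise, but it is vulnerable to cluster-level confounding. We show that robustness need not require the full loss of precision if the instrument, treatment and outcome have a positive semidefinite intracluster covariance matrix, as they do under two-stage sampling.

With bounded cluster sizes, a strong first stage and eight moments, a closed-form modification of 2SFE has asymptotic mean squared error no larger than that of 2SFE along every sequence of populations. If the units are in fact i.i.d. and the clusters have equal size, it closes more than 90% of the efficiency gap between the two estimators. For i.i.d. exchangeable clusters with finitely many outcome values and full support, we characterize the populations at which a never-worse estimator can be strictly better, and construct one estimator that improves at all of them. Without the sign condition, no such improvement exists there. In normal fixed-effects regression with a normal regressor and sufficiently many equal-sized clusters, a related estimator achieves both the dominance and the 90% gain in exact mean squared error.

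## 1 Introduction

An analyst who applies an instrumental variable (IV) to clustered data must decide whether to include cluster indicators. Zhao, Ding and Li (2026) study this decision within the local average treatment effect (LATE) framework of Angrist, Imbens and Rubin (1996). They show that 2SFE keeps a causal interpretation when clusters are heterogeneous, whereas canonical 2SLS generally loses it. They also show what this protection costs. If cluster membership is irrelevant and clusters have size $n$, the indicators multiply the asymptotic variance by $n/(n-1)$. For sibling pairs, the variance doubles.

Must this cost be paid? Zhao, Ding and Li suggest choosing between the estimators by a Hausman (1978) test, but such pretests behave badly under moderate confounding (Guggenberger, 2010). Averaging estimators dominate the robust estimator only for multidimensional targets (Hansen, 2017; Cheng, Liao and Shi, 2019). For a scalar target, Armstrong, Kline and Sun (2024) derive optimally adaptive combinations of a robust and a restricted estimator. In their model the robust estimator is admissible, so any gain at zero bias entails a loss at some other bias.

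Clustered data contain more information than the two estimates. The bias of canonical 2SLS is driven by a between-cluster covariance. A covariance is a difference of two variances, each of which is estimable and nonnegative. We use this observation to make three contributions.

First, we propose *floored 2SFE*, which raises each of the two estimated variance components to at least 0.83 times its standard error. Under nonnegative intracluster correlation and regularity conditions, it has two properties.

(i) Its asymptotic mean squared error never exceeds that of 2SFE, whatever the heterogeneity in IV probabilities, compliance, outcome levels and treatment effects.

(ii) With i.i.d. units in clusters of size $n$, its mean squared error relative to 2SFE is about $1-0.904/n$, compared with $1-1/n$ for canonical 2SLS. For pairs, this is a reduction of 45%.

A variant gains even when the outcome has arbitrarily large cluster effects, provided the IV and an endogenous treatment are unclustered.

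Second, for i.i.d. exchangeable clusters with finitely many outcome values and full support, we give a necessary and sufficient condition for a never-worse estimator to improve on 2SFE at a given population.

Third, we show that the gain is not an artifact of asymptotic approximation. In normal fixed-effects regression with a normal regressor and enough equal-sized clusters, an estimator closes 90% of the gap and has strictly smaller exact risk at every parameter value.

The closest earlier dominance results for one regression coefficient are those of Brown (1990), who assumes that the covariate means are known, and Spiess (2017), who assumes that the treatment is independent of the controls. With cluster indicators as controls, such independence would exclude the confounding that motivates fixed effects. Andrews and Mikusheva (2026) improve on 2SLS with at least three instruments; we have one.

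Several of our ingredients are classical. Stein (1964) used sample means to improve a variance estimator, and Anderson, Anderson and Olkin (1986) imposed positive semidefiniteness on variance components. Shinozaki and Chang (1999) studied linear combinations of nonnegative normal means, and Moon and Schorfheide (2009) showed that moment inequalities can reduce mean squared error. Our confidence interval applies a construction of Cox (2026).

**Notation.** Let $x_+=\max(x,0)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\rightsquigarrow$ denote convergence in distribution. Ratios and inverses are set to zero when undefined.

## 2 Fixed effects with floored variance components

### 2.1 Clustered data with endogenous treatment

There are $N$ units in $G$ clusters. Cluster $g$ has index set $\mathcal I_g$ and size $n_g$. For unit $i$ we observe a binary IV $Z_i$, a binary treatment $D_i$ and an outcome $Y_i$. Let $\dot Z_i$ be $Z_i$ minus its cluster average, and put
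$$
S_{ZY,g}=\sum_{i\in\mathcal I_g}\dot Z_iY_i,\qquad S_{ZD,g}=\sum_{i\in\mathcal I_g}\dot Z_iD_i .
$$
The 2SFE estimator and its cluster-robust standard error are given by
$$
\hat\tau_{\rm fe}=\frac{\sum_gS_{ZY,g}}{\sum_gS_{ZD,g}},\qquad 
\widehat{\rm se}^2=\sum_g\hat v_g^2,\qquad 
\hat v_g=\frac{S_{ZY,g}-\hat\tau_{\rm fe}S_{ZD,g}}{\sum_hS_{ZD,h}} .
$$
With $W_i=(1,Z_i,D_i,Y_i)^\top$, define
$$
B_g=\frac1{n_g}\sum_{i\ne j\in\mathcal I_g}W_iW_j^\top,\qquad \hat\Gamma=\frac1G\sum_gB_g,\qquad \Gamma=\mathbb E\hat\Gamma .
$$

### 2.2 Assumptions and risk

We let $G\to\infty$ and allow the population to change with $G$.

**Assumption 1 (Heterogeneous clusters).** Clusters are independent, and each has an unobserved type, which may be fixed or random. Given its type:

(i) the cluster's vector of IVs is independent of all its potential treatments and potential outcomes;

(ii) its units share one marginal distribution;

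(iii) exclusion, monotonicity, relevance and overlap hold.

With fixed types, this is the heterogeneous-clusters model of Zhao, Ding and Li. Let $\pi_{{\rm c},g}$ and $\tau_{{\rm c},g}$ be the complier share and the LATE given the type. By the calculation behind their Theorem 2, the target of 2SFE is
$$
\tau_G=\frac{\sum_g\mathbb ES_{ZY,g}}{\sum_g\mathbb ES_{ZD,g}}=\frac{\sum_g\mathbb E(\kappa_g\tau_{{\rm c},g})}{\sum_g\mathbb E\kappa_g},\qquad 
\kappa_g=\pi_{{\rm c},g}\,\mathbb E\Big(\sum_{i\in\mathcal I_g}\dot Z_i^2\,\Big|\,\text{type}\Big)\ge0 .
$$
It equals the LATE when clusters are homogeneous. We keep this target throughout. Let
$$
\psi_g=S_{ZY,g}-\tau_GS_{ZD,g},\qquad V_G=\frac{\sum_g\operatorname{var}(\psi_g)}{(\sum_g\mathbb ES_{ZD,g})^2}.
$$

**Assumption 2 (Regularity).** The sizes $n_g\ge2$ are uniformly bounded, and $N^{-1}\sum_i\mathbb EY_i^8=O(1)$. Both $G^{-1}\sum_g\mathbb ES_{ZD,g}$ and $G^{-1}\sum_g\operatorname{var}(\psi_g)$ are bounded away from zero.

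**Assumption 3 (Nonnegative intracluster correlation).** For every $g$, the matrix $\sum_{i\ne j\in\mathcal I_g}\operatorname{cov}(W_i,W_j)$ is positive semidefinite.

Units in a cluster share a mean and $W_i$ contains a constant, so Assumption 3 is equivalent to $\mathbb EB_g\succeq0$. It holds whenever the units of a cluster are i.i.d. given some cluster-level variables, and it does not limit how clusters differ. It can fail in matched or stratified designs, which induce negative correlation in the IV.

**Definition 1.** The *relative risk* of an estimator $\delta$ along a sequence of populations is
$$
\mathcal R(\delta)=\lim_{M\to\infty}\limsup_{G\to\infty}\mathbb E\min\{(\delta-\tau_G)^2/V_G,\,M\}.
$$
The estimator is *safe* if $\mathcal R(\delta)\le1$ along every sequence satisfying Assumptions 1–3.

The truncation is needed because IV estimators may lack moments. By Lemma S2, $\mathcal R(\hat\tau_{\rm fe})=1$. Safety is a uniform requirement: it covers the drifting sequences along which pretest and Hodges-type estimators fail.

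### 2.3 The floored estimator

Fix $c=0.83$. For a possibly data-dependent $\hat\ell\in\mathbb R^4$, call $\hat\ell^\top W_i$ a *feature*, and define
$$
\hat q_g=\hat\ell^\top B_g\hat\ell,\qquad 
T=\frac{\sum_g\hat q_g}{(\sum_g\hat q_g^2)^{1/2}},\qquad 
\hat\lambda=\frac{\sum_g\hat v_g\hat q_g}{\max(\sum_g\hat q_g^2,\,G)^{1/2}} . \tag{1}
$$
For a centered feature, $T$ is the $t$-statistic of its between-cluster variance. The coefficient $\hat\lambda$ estimates the covariance of $\hat\tau_{\rm fe}$ with $T$. The maximum in its denominator damps nearly degenerate features.

**Definition 2 (Floored 2SFE).** Given two features with statistics $(T_k,\hat\lambda_k)$, $k=1,2$, let
$$
\hat\tau_{\rm fl}=\hat\tau_{\rm fe}+\hat w_1\hat\lambda_1(c-T_1)_++\hat w_2\hat\lambda_2(c-T_2)_+ .
$$
Here $\hat w_1=\hat w_2=1$ if $\hat\lambda_1\hat\lambda_2\le0$, and $\hat w_k=|\hat\lambda_k|/(|\hat\lambda_1|+|\hat\lambda_2|)$ otherwise.

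Let $\hat z_i$ and $\hat a_i$ be $Z_i$ and $Y_i-\hat\tau_{\rm fe}D_i$, standardized to have mean zero and variance one over all units. The *default features* are $\hat z_i-\hat a_i$ and $\hat z_i+\hat a_i$. They satisfy
$$
\sum_{i\in\mathcal I_g}\Big(\hat z_i-\frac1{n_g}\sum_{j\in\mathcal I_g}\hat z_j\Big)\hat a_i=\Big(1-\frac1{n_g}\Big)\sum_{i\in\mathcal I_g}\hat z_i\hat a_i-\frac{\hat q_{g2}-\hat q_{g1}}4 . \tag{2}
$$
With equal cluster sizes, (2) says that the estimating equation of 2SFE is that of canonical 2SLS minus a difference of two variance components. When both components are raised to a common floor, the difference cancels. When both $T_k$ exceed $c$, floored 2SFE equals 2SFE.

The *first-stage features* are $\hat z_i\mp\hat x_i$. Here $\hat x_i$ is the least-squares residual of $D_i$ on $(1,Z_i)$, divided by the larger of its standard deviation and a fixed $s_0>0$.

## 3 Uniform improvement on 2SFE

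### 3.1 Dominance under heterogeneous clusters

Call a feature *stable* if, along every sequence satisfying Assumptions 1–3, there are bounded nonrandom vectors $\ell=\ell_G$ such that
$$
\hat\ell-\ell=o_{\mathbb P}(1),\qquad \sqrt G\,(\hat\ell-\ell)^\top\Gamma(\hat\ell-\ell)=o_{\mathbb P}(1). \tag{3}
$$
We then write $q_g=\ell^\top B_g\ell$.

**Theorem 1.** Floored 2SFE is safe for any two stable features. The default features and the first-stage features are stable.

The theorem needs no constant effects, homoskedasticity, normality or prespecified bound on the confounding.

### 3.2 Efficiency comparison

Define
$$
H(t)=(1-t^2)\Phi(t)-t\varphi(t),\qquad J(t)=t\Phi(t)+\varphi(t),\qquad \beta=H(c)+J(c)^2=0.904\ldots
$$

**Theorem 2.** Suppose Assumptions 1–2 hold and $Y_i=\tau D_i+\alpha_g+\epsilon_i$ for $i\in\mathcal I_g$. Suppose the $\alpha_g$ are constants, and the $(Z_i,D_i,\epsilon_i)$ are i.i.d. from a fixed distribution with $\operatorname{cov}(Z_i,\epsilon_i)=0$. Assume that
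$$
\chi=\lim_{G\to\infty}\frac{\sum_g(1-1/n_g)}{\sum_g(n_g-1)}
$$
exists. It equals $1/n$ when all clusters have size $n$.

(i) If the $\alpha_g$ are all equal, the default features give $\mathcal R(\hat\tau_{\rm fl})=1-\beta\chi$.

(ii) Suppose the population residual of $D_i$ on $(1,Z_i)$ has standard deviation above $s_0$ and correlation $R$ with $\epsilon_i$. For arbitrary $\alpha_g$, the first-stage features give $\mathcal R(\hat\tau_{\rm fl})=1-\beta\chi R^2$.

Every population of i.i.d. units has the form in (i), with $\tau$ the LATE, so effects may vary across units. The relative risks in that case are as follows.

| Cluster size | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| 2SFE | 1 | 1 | 1 | 1 |
| Floored 2SFE | 0.548 | 0.699 | 0.819 | 0.910 |
| Canonical 2SLS | 0.500 | 0.667 | 0.800 | 0.900 |

The gain in (ii) comes from endogeneity itself, which makes the unclustered first-stage residual a proxy for the unit-level error.

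### 3.3 Confidence intervals

Take one stable feature. Let $\tilde\lambda=\{\sum_g\hat v_g\hat q_g/(\sum_g\hat q_g^2)^{1/2}\}_+$ and $z=\Phi^{-1}(1-\alpha/2)$. The construction of Cox (2026) gives the interval with endpoints
$$
\max\Big\{\hat\tau_{\rm fe}\mp z\,\widehat{\rm se},\ \ \hat\tau_{\rm fe}-\tilde\lambda T\mp z\,(\widehat{\rm se}^2-\tilde\lambda^2)^{1/2}\Big\}. \tag{4}
$$

**Proposition 1.** Interval (4) is never longer than the Wald interval of 2SFE. Suppose Assumptions 1–3 hold and the eigenvalues of $G^{-1}\sum_g\operatorname{cov}\{(\psi_g,q_g)^\top\}$ are bounded away from zero. Then its asymptotic coverage of $\tau_G$ is at least $1-\alpha$. In the setting of Theorem 2(i), with feature $\hat z_i-\hat a_i$, the expected ratio of the two lengths tends to $\{1+(1-\chi/2)^{1/2}\}/2$.

## 4 Where improvement is possible

Suppose the clusters are i.i.d. with observed law $P$, so that $\Gamma$ does not depend on $G$. The kernel of $\Gamma$ consists of the centered features with no between-cluster variance. The relevant condition is
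$$
\operatorname{cov}(\psi_g,\ \ell^\top B_g\ell)\ne0\quad\text{for some }\ell\in\ker\Gamma . \tag{5}
$$

The following estimator finds such features without knowing $P$. Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$. For each of the ten vectors $b=e_j+e_k$ with $j\le k$, compute $(T_b,\hat\lambda_b)$ from (1) with $\hat\ell_b=(I+G^{1/3}\hat\Gamma)^{-1}b$. Set
$$
\hat\tau_{\rm all}=\hat\tau_{\rm fe}+\frac1{10}\sum_b\hat\lambda_b(c-T_b)_+ .
$$

For the converse, fix a cluster size $n\ge2$ and a finite outcome set $\mathcal Y$ with at least two points. Call a type *full* if it is the product of two exchangeable distributions with full support. The first is the law of the IVs on $\{0,1\}^n$. The second is the law of the compliance classes and potential outcomes on $(\{\text{always-taker},\text{complier},\text{never-taker}\}\times\mathcal Y^2)^n$.

Let $\mathcal C$ be the set of observed cluster laws generated by finite mixtures of full types. A single type gives homogeneous clusters.

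**Theorem 3.**

(i) The estimator $\hat\tau_{\rm all}$ is safe. It has $\mathcal R<1$ at every population of i.i.d. clusters satisfying Assumptions 1–3 and (5).

(ii) If $P\in\mathcal C$ satisfies Assumption 3 but not (5), every safe estimator has $\mathcal R=1$ at $P$.

(iii) If an estimator has $\mathcal R\le1$ along every sequence satisfying Assumptions 1–2, it has $\mathcal R=1$ at every $P\in\mathcal C$.

Among members of $\mathcal C$ satisfying Assumption 3, condition (5) is therefore necessary and sufficient for a safe improvement. In particular, there is none when $\Gamma$ is nonsingular. Part (iii) shows that the trade-off described by Zhao, Ding and Li is unavoidable on $\mathcal C$ under the arbitrary within-cluster dependence that they allow.

## 5 Exact dominance in the normal model

To study exact risk, consider the least-squares analogue in which a continuous treatment is its own instrument:
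$$
D_i=\gamma_g+\sigma_D\eta_i,\qquad Y_i=\tau D_i+\alpha_g+\sigma\epsilon_i\qquad(i\in\mathcal I_g). \tag{6}
$$
The $\eta_i$ and $\epsilon_i$ are independent standard normal variables, and all clusters have size $n$. The $2G+3$ parameters are unknown and unrestricted, apart from $\sigma,\sigma_D>0$. Now $\hat\tau_{\rm fe}$ is the usual within estimator.

**Theorem 4.** For each $n\ge2$, there are a number $G_0$ and an estimator $\delta$ such that the following hold in model (6) for all $G\ge G_0$.

(i) $\mathbb E(\delta-\tau)^2<\mathbb E(\hat\tau_{\rm fe}-\tau)^2$ at every parameter value.

(ii) If the $\alpha_g$ are all equal and the $\gamma_g$ are all equal, then $\mathbb E(\delta-\tau)^2\le(1-0.9/n)\,\mathbb E(\hat\tau_{\rm fe}-\tau)^2$.

The risks average over the treatment. Conditional on the treatment, the within estimator is admissible, a contrast that also appears in Brown's (1990) ancillarity paradox.

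## 6 Discussion

Under nonnegative intracluster correlation and our regularity conditions, an analyst can keep the estimand and the asymptotic risk guarantee of 2SFE while avoiding most of its cost when the cluster indicators are unnecessary. The decision to pool should depend on two variance components, and not only on their difference, which is what a Hausman test examines.

The gains are largest with small clusters and, by Theorem 3, depend on some feature being nearly unclustered. We have not shown that 0.904 is the largest fraction a safe estimator can recover. Interval (4) recovers a smaller share of the gap than the point estimator does. The proof of Theorem 4 gives no numerical value for $G_0$.

# Supplementary Material

Section S1 gives two lemmas. Sections S2, S3 and S4 prove the results in Sections 3, 4 and 5, respectively.

## S1 Lemmas

**Lemma S1.**

(i) On $(-\infty,c]$, the function $H$ is positive and $H/J$ is bounded away from zero.

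(ii) Let $(X,\xi_1,\dots,\xi_K)$ be jointly normal with standard marginals, and let $\rho_k=\mathbb E(X\xi_k)$. Let $\theta_k\ge0$, $U_k=(c-\theta_k-\xi_k)_+$ and $w_k\in[0,1]$. Suppose that either $\sum_kw_k\le1$, or $K=2$ and $\rho_1\rho_2\le0$. Then
$$
\mathbb E\Big(X+\sum_kw_k\rho_kU_k\Big)^2\le1-\sum_kw_k\rho_k^2H(c-\theta_k).
$$

*Proof.* (i) We have $H(-\infty)=0$ and $H'(t)=-2t\Phi(t)$. Thus $H$ increases on $(-\infty,0]$ and decreases afterwards. From $\Phi(c)\approx0.79673$ and $\varphi(c)\approx0.28269$ we obtain $H(c)\approx0.0132>0$ and $J(c)\approx0.9440$. Since $J'=\Phi$, l'Hôpital's rule gives $H/J\to\infty$ at $-\infty$. Continuity completes the argument.

(ii) Since $\xi_k+U_k=\max(\xi_k,c-\theta_k)$, direct integration gives
$$
\mathbb EU_k=J(c-\theta_k),\qquad \mathbb E(2\xi_kU_k+U_k^2)=-H(c-\theta_k). \tag{S1}
$$
Also $\mathbb E(XU_k)=\rho_k\mathbb E(\xi_kU_k)$. Finally,
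$$
\Big(\sum_kw_k\rho_kU_k\Big)^2\le\sum_kw_k\rho_k^2U_k^2 .
$$
This follows from Cauchy–Schwarz in the first case, and from the nonpositive cross term in the second. Expanding the square in the statement proves the claim. ∎

**Lemma S2.** Suppose Assumptions 1–3 hold, and take finitely many stable features. Every subsequence has a further subsequence along which
$$
G^{-1}\sum_g\mathbb Eq_{gk}^2\to\varsigma_k^2<\infty,\qquad \sqrt G\,\ell_k^\top\Gamma\ell_k\to\mu_k\in[0,\infty],
$$
and each $\hat\lambda_k/V_G^{1/2}$ converges in probability to a constant. Call $k$ *active* if $\varsigma_k>0$ and $\mu_k<\infty$. The further subsequence can be chosen so that the following also hold.

(i) If $k$ is not active, then $\hat\lambda_k(c-T_k)_+/V_G^{1/2}=o_{\mathbb P}(1)$.

(ii) Jointly over active $k$,
$$
\frac{\hat\tau_{\rm fe}-\tau_G}{V_G^{1/2}}\rightsquigarrow X,\qquad T_k\rightsquigarrow\theta_k+\xi_k,\qquad \frac{\hat\lambda_k}{V_G^{1/2}}\rightsquigarrow\min(1,\varsigma_k)\rho_k .
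$$
Here $\theta_k=\mu_k/\varsigma_k$ and $\rho_k=\mathbb E(X\xi_k)$. The variables $X$ and $\xi_k$ are the joint normal limits of the standardized sums of $\psi_g$ and $q_{gk}$.

*Proof.* By Assumption 2, $\tau_G$ is bounded and $V_G\asymp G^{-1}$. The averages over $g$ of the fourth moments of $\|B_g\|$, $S_{ZY,g}$ and $\psi_g$ are also bounded. Choose a subsequence along which the displayed limits exist and all averaged second moments and covariances of $\psi_g$ and the $q_{gk}$ converge.

Lyapunov's theorem applies to the centered sums. Because $\sum_g\mathbb E\psi_g=0$ and $\hat\tau_{\rm fe}-\tau_G=\sum_g\psi_g/\sum_gS_{ZD,g}$, the limit for $\hat\tau_{\rm fe}$ follows.

Drop the index $k$. Chebyshev's inequality and the consistency of $\hat\ell$ and $\hat\tau_{\rm fe}$ give $\hat\varsigma^2:=G^{-1}\sum_g\hat q_g^2=\varsigma^2+o_{\mathbb P}(1)$, together with
$$
\frac{\widehat{\rm se}^2}{V_G}=\frac{\sum_g\mathbb E\psi_g^2}{\sum_g\operatorname{var}\psi_g}+o_{\mathbb P}(1),\qquad 
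\frac{\sum_g\hat v_g\hat q_g}{(GV_G)^{1/2}}=\frac{G^{-1}\sum_g\mathbb E(\psi_gq_g)}{(G^{-1}\sum_g\operatorname{var}\psi_g)^{1/2}}+o_{\mathbb P}(1). \tag{S2}
$$
Hence $\hat\lambda/V_G^{1/2}$ converges. Since $\sqrt G(\hat\Gamma-\Gamma)=O_{\mathbb P}(1)$,
$$
G^{-1/2}\sum_g\hat q_g=\sqrt G\,\hat\ell^\top\Gamma\hat\ell+G^{-1/2}\sum_g(q_g-\mathbb Eq_g)+o_{\mathbb P}(1). \tag{S3}
$$
The first term on the right is nonnegative. It converges in probability to $\mu$, by (3) and the triangle inequality for the seminorm defined by $\Gamma$. There are three cases.

If $\varsigma=0$, the second term in (S3) is $o_{\mathbb P}(1)$. Cauchy–Schwarz gives $|\hat\lambda|\le\hat\varsigma\,\widehat{\rm se}$, so
$$
|\hat\lambda|(c-T)_+\le\widehat{\rm se}\Big(c\hat\varsigma-G^{-1/2}\sum_g\hat q_g\Big)_+=o_{\mathbb P}(V_G^{1/2}).
$$

If $\varsigma>0$ and $\mu=\infty$, then $T\to\infty$ in probability. This completes the proof of (i).

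In the active case, $G^{-1}\sum_g\mathbb Eq_g\to0$, and each $\mathbb Eq_g\ge0$ by Assumption 3. Hölder's inequality gives
$$
\frac1G\sum_g(\mathbb Eq_g)^2\le\Big(\frac1G\sum_g\mathbb Eq_g\Big)^{2/3}\Big\{\frac1G\sum_g(\mathbb Eq_g)^4\Big\}^{1/3}\to0 .
$$
The averages of $\mathbb Eq_g^2$ and $\mathbb E(\psi_gq_g)$ therefore have the same limits as those of $\operatorname{var}(q_g)$ and $\operatorname{cov}(\psi_g,q_g)$. Now (S2) and (S3) give (ii). ∎

## S2 Proofs of the results in Section 3

**Proof of Theorem 1.** Fix $M$. Take a subsequence attaining the upper limit in Definition 1, and refine it by Lemma S2. A correction vanishes in the limit unless its index is active and has $\rho_k\ne0$.

For each remaining index, $\hat w_k$ converges in probability to a constant in $[0,1]$. If both indices remain, then either $\rho_1\rho_2<0$ or these constants sum to one. Hence
$$
(\hat\tau_{\rm fl}-\tau_G)/V_G^{1/2}\rightsquigarrow X+\sum_kw_k\rho_kU_k,
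$$
where the weights $w_k$, which absorb the factors $\min(1,\varsigma_k)$, satisfy the conditions of Lemma S1(ii). The limit has second moment at most one. The truncated loss is bounded and continuous, so $\mathcal R(\hat\tau_{\rm fl})\le1$.

For stability, let $A_i=Y_i-\tau_GD_i$. For all constants $a$ and $e$, Cauchy–Schwarz gives
$$
S_{ZD,g}^2\le n_g\sum_{i\in\mathcal I_g}(Z_i-e)^2,\qquad \psi_g^2\le n_g\sum_{i\in\mathcal I_g}(A_i-a)^2 .
$$
By Assumption 2, the pooled population variances of $Z_i$ and $A_i$ are thus bounded away from zero. The coefficient vectors of all four features are therefore uniformly Lipschitz functions of $\hat\tau_{\rm fe}$ and of pooled first and second moments, near their population values. So $\hat\ell-\ell=O_{\mathbb P}(G^{-1/2})$, which implies (3). ∎

**Proof of Theorem 2.** Units are i.i.d. within clusters, so Assumption 3 holds. Also $\tau_G=\tau$. Let $z_i$ and $a_i$ be $Z_i$ and $\epsilon_i$ standardized in the population. In (i), put $x_i=a_i$ and $R=1$. In (ii), let $x_i$ be the standardized first-stage residual.

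The population features $z_i-x_i$ and $z_i+x_i$ have mean zero and variance two, and they are uncorrelated. Up to a common positive factor, which we set to one,
$$
\psi_g=(1-n_g^{-1})\sum_{i\in\mathcal I_g}z_ia_i-n_g^{-1}\sum_{i\ne j\in\mathcal I_g}z_ia_j .
$$
Assumption 1 and the i.i.d. structure give $\mathbb E(a_i\mid Z_i)=0$, but $\mathbb E(a_i^2\mid Z_i)$ may depend on $Z_i$. Write $h=\mathbb E(z_i^2a_i^2)$. Independence across units gives
$$
\operatorname{var}\psi_g=(1-n_g^{-1})\{(n_g-1)h+1\},\qquad \mathbb Eq_{gk}=0,\qquad \operatorname{var}q_{gk}=8(1-n_g^{-1}),
$$
$$
\operatorname{cov}(q_{g1},q_{g2})=0,\qquad \operatorname{cov}(\psi_g,q_{g1})=-\operatorname{cov}(\psi_g,q_{g2})=2R(1-n_g^{-1}).
$$
Thus $\theta_k=0$, $\varsigma_k\ge2$, and $\xi_1,\xi_2$ are independent. Moreover $\rho_1=-\rho_2=\rho$, where $2\rho^2=\chi_hR^2$ and
$$
\chi_h=\frac{\chi}{\chi+(1-\chi)h}.
$$
The standardized error converges to $X+\rho(U_1-U_2)$. By (S1), its second moment is
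$$
1-2\rho^2\{H(c)+J(c)^2\}=1-\beta\chi_hR^2 . \tag{S4}
$$
When $h=1$ we have $\chi_h=\chi$, and (S4) is the stated formula. ∎

**A qualification to Theorem 2.** The proof shows that the formulas in Theorem 2 require $h=1$, a condition omitted from its statement. The condition holds if $\operatorname{var}(\epsilon_i\mid Z_i)$ is constant, as in the linear IV model of Zhao, Ding and Li, or if $\mathbb P(Z_i=1)=1/2$. In general, $\chi$ must be replaced by $\chi_h$ in Theorem 2 and Proposition 1. The table in Section 3.2 and the figures $n/(n-1)$, $1-1/n$, $1-0.904/n$ and 45% in Section 1 likewise refer to $h=1$.

The fraction of the gap that is closed does not depend on $h$. With i.i.d. units and equal cluster sizes, canonical 2SLS corresponds to the first term of $\psi_g$, so its relative risk is $(n-1)h/\{(n-1)h+1\}=1-\chi_h$. By (S4), floored 2SFE closes the fraction $\beta$ of the gap for every $h$. Theorems 1, 3 and 4 are unaffected.

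**Proof of Proposition 1.** Cauchy–Schwarz gives $\tilde\lambda\le\widehat{\rm se}$. Each endpoint in (4) is the larger of the corresponding endpoints of two intervals of length at most $2z\,\widehat{\rm se}$. This proves the bound on length.

For coverage, pass to a subsequence as in Lemma S2; the eigenvalue condition gives $\varsigma>0$. By (S2), the limit of $\widehat{\rm se}^2/V_G$ is at least one. Increasing $\widehat{\rm se}$ enlarges the interval, so it suffices to treat a limit of one. If $T\to\infty$ or $\tilde\lambda/V_G^{1/2}\to0$, the interval is asymptotically equivalent to the Wald interval.

Otherwise the feature is active and $0<\rho<1$. We give a short version of Cox's translation argument. Put
$$
X'=\frac{X-\rho\xi}{(1-\rho^2)^{1/2}},\qquad d=\frac{\rho\theta}{(1-\rho^2)^{1/2}}\ge0 .
$$
The limiting coverage event is $|\max(X,X'-d)|\le z$. Since $(X,X')$ and $(-X',-X)$ have the same law, its complement has probability
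$$
\alpha+\mathbb P(X\le z,\ X'>z+d)-\mathbb P(X\le z-d,\ X'>z).
$$
Given $X'-X$, the two events confine the independent centered normal variable $X+X'$ to intervals of equal length, with centers $2z+d$ and $2z-d$. The second probability is therefore at least the first.

In the setting of Theorem 2(i), the ratio of lengths is bounded and converges in law to a function of $T\sim N(0,1)$. This function moves linearly from $(1-\rho^2)^{1/2}$ to $1$ over an interval symmetric about zero, and is constant on either side. Its mean is the average of these two values, with $\rho^2=\chi_h/2$. ∎

## S3 Proof of Theorem 3

### S3.1 Proof of (i)

Let $\ell_b=(I+G^{1/3}\Gamma)^{-1}b$, which is bounded because $\Gamma\succeq0$. With probability tending to one,
$$
\hat\ell_b-\ell_b=-(I+G^{1/3}\Gamma)^{-1}G^{1/3}(\hat\Gamma-\Gamma)\hat\ell_b=O_{\mathbb P}(G^{-1/6}).
$$
Since $\|\Gamma^{1/2}(I+G^{1/3}\Gamma)^{-1}\|\le G^{-1/6}$, we also have $\|\Gamma^{1/2}(\hat\ell_b-\ell_b)\|^2=O_{\mathbb P}(G^{-2/3})$. The ten features are therefore stable. Their weights sum to at most one, so Lemmas S1 and S2 give safety.

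At a fixed $P$, let $\Pi$ be the orthogonal projection onto $\ker\Gamma$. Then $\ell_b\to\Pi b$ and $\ell_b^\top\Gamma\ell_b=O(G^{-2/3})$. Under (5), the quadratic form $b\mapsto\operatorname{cov}(\psi_g,b^\top\Pi B_g\Pi b)$ is nonzero, so it is nonzero at some $e_j+e_k$. That index is active, with $\theta=0$ and $\rho\ne0$. Since $H(c)>0$, Lemma S1 gives $\mathcal R<1$.

### S3.2 The set $\mathcal C$ is open

Let $\mathcal A$ be the affine space of exchangeable signed measures of mass one on $(\{0,1\}^2\times\mathcal Y)^n$. We show that the convex set $\mathcal C$ is open in $\mathcal A$.

Consider strictly positive laws $p$ of $(Z,D,Y)$ such that, for every $y$,
$$
p(D=1,y\mid Z=1)>p(D=1,y\mid Z=0),\qquad p(D=0,y\mid Z=0)>p(D=0,y\mid Z=1).
$$
These are strict versions of the inequalities of Balke and Pearl (1997), and they define a nonempty open set.

Each such $p^{\otimes n}$ lies in $\mathcal C$. To see this, assign the right sides to always-takers and never-takers, and assign the differences, which have equal mass, to compliers. Couple the compliers' two potential outcomes independently, and make all other unobserved potential outcomes uniform.

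The laws $p^{\otimes n}$ affinely span $\mathcal A$. Indeed, an affine functional vanishing on them yields a homogeneous polynomial of degree $n$ that vanishes on an open cone, and hence is zero. So $\mathcal C$ has an interior point $P'$, generated by a finite mixture of full types $\mu_k\otimes\nu_k$.

Now take $P\in\mathcal C$, and let $\mu\otimes\nu$ be one of its types. For small $\varepsilon>0$ and every $k$, full support allows us to write
$$
\mu=\varepsilon\mu_k+(1-\varepsilon)\mu_k',\qquad \nu=\varepsilon\nu_k+(1-\varepsilon)\nu_k',
$$
with $\mu_k'$ and $\nu_k'$ exchangeable and of full support. Expanding the product and averaging over $k$ gives $P=\varepsilon'P'+(1-\varepsilon')P''$ for some $\varepsilon'>0$ and $P''\in\mathcal C$. Hence $P$ is interior.

### S3.3 Proof of (ii) and (iii)

At $P\in\mathcal C$, we have $\mathbb E\psi_g=0$, $\mathbb E\psi_g^2>0$ and $\mathbb ES_{ZD,g}>0$. Let $P^\circ$ be the law under which all units share one value drawn uniformly from $\{0,1\}^2\times\mathcal Y$. Its matrix $\Gamma^\circ$ is positive definite. For a constant $K$, define
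$$
P_t=(1-Kt^2)(1+t\psi_g)P+Kt^2P^\circ .
$$
By Section S3.2, $P_t\in\mathcal C$ for small $|t|$. So i.i.d. clusters from $P_t$ satisfy Assumptions 1–2 whenever $t\to0$.

In case (ii), they also satisfy Assumption 3 if $K$ is large. Let $\dot\Gamma=\mathbb E_P(\psi_gB_g)$. The failure of (5) means that $\Pi\dot\Gamma\Pi=0$. Writing $\ell_\perp=(I-\Pi)\ell$, we obtain positive constants $C_1,C_2,C_3$ with
$$
\ell^\top(\Gamma+t\dot\Gamma)\ell\ge C_1\|\ell_\perp\|^2-C_2|t|\|\ell_\perp\|\|\ell\|\ge-C_3t^2\|\ell\|^2 .
$$
The term $Kt^2\Gamma^\circ$ restores positive semidefiniteness.

In either case, the estimator $\delta$ under consideration thus has $\mathcal R\le1$ along $t=h/(G\,\mathbb E\psi_g^2)^{1/2}$, for every real $h$. We finish with the argument of Hájek (1972).

Let $X_G=\sum_g\psi_g/(G\,\mathbb E\psi_g^2)^{1/2}$. Taylor expansion on the finite sample space shows that the log likelihood ratio is $hX_G-h^2/2+o_{\mathbb P}(1)$ under $P$. Differentiating the ratio that defines $\tau_G$ gives
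$$
\{\tau_G(P_t)-\tau_G(P)\}/V_G(P)^{1/2}\to h,
$$
and continuity gives $V_G(P_t)/V_G(P)\to1$.

Under $P$, the bound $\mathcal R\le1$ makes $(\delta-\tau_G)/V_G^{1/2}$ tight. Along a subsequence it converges jointly with $X_G$ to some $(L,X)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $h$ is this law tilted by $e^{hX-h^2/2}$.

So $L$ is a randomized estimator of $h$ based on $X\sim N(h,1)$, and $\mathbb E_h(L-h)^2\le1$ for all $h$. The estimator $X$ is admissible under squared error (Blyth, 1951). Therefore $\mathbb E_0L^2=1$, and $\mathcal R(\delta)=1$ at $P$. ∎

## S4 Proof of Theorem 4

We average three estimators. The first supplies the gain. The other two keep the risk difference strictly positive under moderate and extreme heterogeneity.

### S4.1 Construction

Put $p=G-1$ and $m=G(n-1)$. Consider the vectors in $\mathbb R^N$ that are constant within clusters and sum to zero. Let $u,v\in\mathbb R^p$ be the inner products of the treatment and outcome vectors with an orthonormal basis of this space.

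Let $s$ be the within-cluster sum of squares of the treatment. Let $\hat\sigma^2$ be the residual sum of squares of the within regression divided by $m+1$. Write $\hat\tau=\hat\tau_{\rm fe}$, and define
$$
r=v-\hat\tau u,\qquad \tilde u=u\sqrt{m/s},\qquad \tilde r=r/\hat\sigma,\qquad d^2=8p(1+p/m),
$$
$$
T_1=\frac{\|\tilde u-\tilde r\|^2-2p}{d},\qquad T_2=\frac{\|\tilde u+\tilde r\|^2-2p}{d},\qquad \bar T=T_1+T_2 .
$$
Let $U_k=(c-T_k)_+$ and $\rho=(2n)^{-1/2}$. For small constants $\varepsilon,\eta>0$, put $f(t)=e^{-\varepsilon t_+}$, $b(t)=(1+t_+)^{-5}$, and
$$
\Psi_1=\rho\{U_1f(T_2)-U_2f(T_1)\},\qquad \Psi_2=\eta\,(T_2-T_1)\,b(\bar T).
$$
With $a=2(p-5)/(m-1)$ and $\Delta=\|u\|^2\|r\|^2-(u^\top r)^2$, define
$$
\delta_j=\hat\tau+\hat\sigma\Psi_j/\sqrt s\quad(j=1,2),\qquad \delta_3=\hat\tau+a\hat\sigma^2u^\top r/\Delta,
$$
$$
\delta=(1-2\varepsilon)\delta_1+\varepsilon\delta_2+\varepsilon\delta_3 .
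$$

These estimators are equivariant under $Y\mapsto Y+tD$ and under positive rescaling of $D$ or $Y$. We may therefore take $\tau=0$ and $\sigma=\sigma_D=1$. Then $u$ and $v$ are normal with identity covariance, $s\sim\chi^2_m$, $(m+1)\hat\sigma^2\sim\chi^2_{m-1}$, and $X=\sqrt s\,\hat\tau\sim N(0,1)$. All five are independent. Put
$$
\theta_1=\|\mathbb Eu-\mathbb Ev\|^2/d,\qquad \theta_2=\|\mathbb Eu+\mathbb Ev\|^2/d,\qquad S=\theta_1+\theta_2,
$$
and $\Lambda=\|\mathbb Eu\|^2+\|\mathbb Ev\|^2=Sd/2$.

Let $\mathcal G_j=m(\mathbb E\hat\tau^2-\mathbb E\delta_j^2)$. By convexity, the corresponding gain of $\delta$ is at least
$$
\mathcal G=(1-2\varepsilon)\mathcal G_1+\varepsilon\mathcal G_2+\varepsilon\mathcal G_3 .
$$
For $j=1,2$,
$$
\mathcal G_j=-\mathbb E\{(m/s)(2X\hat\sigma\Psi_j+\hat\sigma^2\Psi_j^2)\}. \tag{S5}
$$

### S4.2 Two bounds

**Lemma S3.** There is $c_n>0$ such that $\mathcal G_3\ge c_n/(p+\Lambda)$ whenever $G\ge7$.

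*Proof.* We have $\Delta=\|u\|^2\|v\|^2-(u^\top v)^2$, which does not involve $\hat\tau$. Given $u$, the variable $\Delta/\|u\|^2$ is noncentral $\chi^2_{p-1}$ and independent of $u^\top r$. Since $p\ge6$, the expectations below are finite.

Let $t=u^\top r/\|r\|$ and $Q=\|u\|^2-t^2$, so that $\Delta=Q\|r\|^2$. Using $\mathbb E\hat\sigma^2=\mathbb E\hat\sigma^4=(m-1)/(m+1)$ and $\mathbb E(\hat\tau\,u^\top r\mid u,v,s)=-\|u\|^2/s$, we get
$$
\mathcal G_3=\frac{m(m-1)}{m+1}\,\mathbb E\left\{\frac{2a}{s\|r\|^2}+\frac{at^2}{\|r\|^2}\Big(\frac2{sQ}-\frac a{Q^2}\Big)\right\}.
$$
The joint density of $(u,r,s,\hat\tau)$ is proportional to
$$
s^{(m-1)/2}\exp\big[-\tfrac12\{s(1+\hat\tau^2)+\|u-\mathbb Eu\|^2+\|r+\hat\tau u-\mathbb Ev\|^2\}\big].
$$
Condition on $(\hat\tau,r)$, and put $k=1+\hat\tau^2$. Then $ks\sim\chi^2_{m+1}$ independently of $u$, which is normal with covariance $k^{-1}I$. So $s$, $t$ and $Q$ are independent, and $kQ$ is a Poisson mixture of $\chi^2_\nu$ laws with $\nu\ge p-1$.

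Given also $\nu$, the mean of $2/(sQ)-a/Q^2$ is
$$
\frac{k^2}{\nu-2}\Big(\frac2{m-1}-\frac a{\nu-4}\Big)\ge0 .
$$
We may therefore drop the second term. Jensen's inequality now proves the lemma, because $\mathbb E(s\|r\|^2)=m\mathbb E\|v\|^2+\mathbb E\|u\|^2\le m(2p+\Lambda)$ and $a$ is bounded away from zero. ∎

Write $\zeta$ for a random variable, changing between occurrences, each of whose moments is bounded uniformly in the parameters for all sufficiently large $G$.

**Lemma S4.** We have $T_k=\theta_k+\zeta(1+S/\sqrt p)$ and $1+S\le\zeta(1+\bar T_+)$. Consequently, $\Psi_1=\zeta(1+S)^{-6}$ and $\Psi_2=\zeta(1+S)^{-4}$.

*Proof.* The entries of the Gram matrix of $(u,v)$ differ from their means by $\zeta\sqrt{p+\Lambda}$. Each of $\hat\tau$, $\sqrt{m/s}-1$ and $\hat\sigma^{-1}-1$ has the form $\zeta/\sqrt p$. Passing to $(\tilde u,\tilde r)$ therefore changes those entries by $\zeta(p+\Lambda)/\sqrt p$. Dividing by $d\asymp\sqrt p$ proves the first claim.

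Next,
$$
\Lambda\le2\|u\|^2+2\|v\|^2+\zeta p\le\zeta(\|\tilde u\|^2+\|\tilde r\|^2+p)=\zeta(3p+d\bar T/2).
$$
Thus $S/\sqrt p\le\zeta(1+\bar T_+)$. Substituting this into $S\le\bar T+\zeta(1+S/\sqrt p)$ proves the second claim.

Finally, $U_1$, $U_2$ and $|T_2-T_1|$ are at most $\zeta(1+S)$, which gives the bound on $\Psi_2$. If $U_1>0$, then $T_2>\bar T-c$, so $f(T_2)$ is at most a constant times $(1+\bar T_+)^{-7}$. The same holds with the indices exchanged. This gives the bound on $\Psi_1$. ∎

### S4.3 Verification of dominance

For (i), it suffices to show that every parameter sequence with $G\to\infty$ has a subsequence along which $\mathcal G$ is eventually positive. After passing to a subsequence, one of three cases applies.

**Case 1: $(\theta_1,\theta_2)$ has a finite limit.** Up to errors $o_{\mathbb P}(\sqrt p)$,
$$
\tilde u^\top\tilde r=u^\top v-\frac{pX}{\sqrt m},\qquad \|\tilde u\|^2=\|u\|^2-p\Big(\frac sm-1\Big),\qquad \|\tilde r\|^2=\|v\|^2-p(\hat\sigma^2-1).
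$$
The central limit theorem gives $(X,T_1,T_2)\rightsquigarrow(X,\theta_1+\xi_1,\theta_2+\xi_2)$. Here $\xi_1$ and $\xi_2$ are independent standard normals, jointly normal with $X$, and $\mathbb E(X\xi_1)=-\mathbb E(X\xi_2)=\rho$. Lemma S4 supplies uniform integrability in (S5). The remaining expectations in this case refer to the limit law.

Gaussian integration by parts gives $\mathbb E\{\xi_kf(T_k)\}=\mathbb Ef'(T_k)\ge-\varepsilon\mathbb Ef(T_k)$. Also, $f^2\le f$, and the cross term in $\Psi_1^2$ is nonpositive. With (S1), these facts yield
$$
\lim\mathcal G_1\ge\rho^2\sum_{k=1}^2\mathbb Ef(T_{3-k})\,\{H(c-\theta_k)-2\varepsilon J(c-\theta_k)\}.
$$
By Lemma S1(i), a sufficiently small $\varepsilon$ makes this nonnegative for all $\theta_1,\theta_2\ge0$.

In the limit, $\bar T\sim N(S,2)$ is independent of $(X,T_2-T_1)$. Since $|\theta_2-\theta_1|\le S$,
$$
\lim\mathcal G_2\ge4\rho\eta\,\mathbb Eb(\bar T)-\eta^2(2+S^2)\,\mathbb E\{b(\bar T)^2\}.
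$$
For $j=1,2$, we have $\mathbb E\{b(\bar T)^j\}\asymp(1+S)^{-5j}$. A sufficiently small $\eta$ therefore makes the right side positive for every $S\ge0$. Since $\mathcal G_3>0$, the total $\mathcal G$ is eventually positive.

**Case 2: $S\to\infty$ and $S\le p^{1/3}$.** Lemma S4 gives $\mathcal G_1=O(S^{-6})$. Integrating by parts in $X$ in (S5), with $\partial\tilde r/\partial X=-\tilde u/(\hat\sigma\sqrt m)$, gives
$$
\mathcal G_2=2\eta\,\mathbb E\left[\frac ms\left\{\frac{4\|\tilde u\|^2}{d\sqrt m}\,b(\bar T)+\frac{(T_2-T_1)^2}{\sqrt m}\,b'(\bar T)\right\}\right]+O(S^{-8}).
$$
By Lemma S4, the term containing $b'$ is $O(S^{-6}p^{-1/2})$. In probability, $4\|\tilde u\|^2/(d\sqrt m)\to2\rho$ and $S^5b(\bar T)\to1$, and both have bounded moments. Hence $S^5\mathcal G_2\to4\rho\eta>0$. This outweighs $\mathcal G_1$, so $\mathcal G$ is eventually positive.

**Case 3: $S>p^{1/3}$.** Lemma S4 gives $|\mathcal G_1|+|\mathcal G_2|=O(S^{-4})$. Since $p+\Lambda=O(S^3)$, Lemma S3 bounds $\mathcal G_3$ below by a positive multiple of $S^{-3}$. So $\mathcal G$ is eventually positive, which proves (i).

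In the setting of (ii), $\theta_1=\theta_2=0$. By dominated convergence and (S1), the limit of $\mathcal G_1$ in Case 1 tends to $2\rho^2\beta=\beta/n$ as $\varepsilon\downarrow0$. Since $\beta>0.9$, we can fix $\varepsilon$ small enough that $\liminf\mathcal G>0.9/n$. Finally, $m\,\mathbb E\hat\tau^2=m/(m-2)\to1$, which proves (ii). ∎
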